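# A SHORT PROOF OF PARAMETRIC SUPERLINEAR CONVERGENCE FOR AUGMENTED LAGRANGIAN ALGORITHMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A short proof is given of Mangasarian's convergence theorem for a class of augmented Lagrangian algorithms. Near a Karush-Kuhn-Tucker point satisfying strict complementarity, linear independence and second order sufficiency, and for a large penalty parameter $\alpha$, the error at the $i$th iteration is at most $(c/\alpha)^i$. The constant $c$ is independent of $\alpha$ provided that the curvature of the penalty function at the solution is bounded away from zero. Minimization steps are understood to be local. One inequality, taken about a shifted point, gives both the existence of the iterates and their rate. No implicit function theorem, inverse Hessian or error bound theorem is used, and second derivatives are needed only at the solution.

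---

We are concerned with the problem

$$\underset{x}{\text{minimize}}\ f(x)\quad\text{subject to}\quad g(x)\le 0 \tag{1}$$

where $f:R^n\to R$ and $g:R^n\to R^m$ are differentiable. Let $L_0(x,u)=f(x)+ug(x)$, and let $(\bar x,\bar u)$ satisfy the Karush-Kuhn-Tucker conditions

$$\nabla_1L_0(\bar x,\bar u)=0,\quad \bar u g(\bar x)=0,\quad g(\bar x)\le0,\quad \bar u\ge0. \tag{2}$$

Here $\nabla_1$ is the gradient in the first argument, and gradients are rows. Juxtaposed vectors denote a scalar product, and $\|\cdot\|$ is the Euclidean norm or the matrix norm it induces.

In 1969 Hestenes [9] and Powell [13] introduced the method of multipliers for equality constraints, and Rockafellar [14] later treated inequalities. Polyak and Tretyakov [12] and Bertsekas [1] showed that an iteration multiplies the multiplier error by a factor of order $1/\alpha$. In 1975 Mangasarian [11, Theorem 8] obtained a rate of this order for a wider class of algorithms, which need not come from a Lagrangian. His proof constructs the iteration map by the implicit function theorem and differentiates it. It then simplifies the Jacobian by a lemma on matrix inverses, bounds the spectral radius, and applies Ostrowski's point of attraction theorem.

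Two other proofs are standard for the quadratic penalty. That of Bertsekas [2, Proposition 2.4] applies the implicit function theorem with $1/\alpha$ among the parameters, and needs a uniform bound on the inverses of a family of bordered Hessians. That of Fernández and Solodov [6], Kanzow and Steck [10] and Hang and Sarabi [8] derives the rate from a primal-dual error bound. The error bound must be established first, and the existence of the iterates is a separate matter. Thus both proofs pass through a stability estimate for the whole system (2).

Our purpose is to prove Mangasarian's theorem without such an estimate. The first step of his algorithms involves the multiplier estimate $y$ only through $\alpha g(x)+y$. An error in the active components of $y$ can therefore be cancelled, to first order, by moving $\bar x$ a distance $1/\alpha$ times as large, up to a constant. We measure $x$ from the point so obtained. One inequality then shows that the subproblem has a solution and that this solution is as accurate as claimed.

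The ingredients have earlier sources. Multipliers were viewed as shifts of the constraints by Powell [13]. Removing a perturbation of the constraints with a right inverse is a familiar device for saddle point problems [4] and in sensitivity analysis [3]. Subproblems are solved by minimizing over a ball in [6,8]. Inequality (10) below is the lemma of Finsler [7] and Debreu [5], and the linearization (11), (12) amounts to the Jacobian of $F$ computed in [11]. Both are proved here. We have not found elsewhere the use of the shifted point to settle existence and rate together.

We now describe the setting of [11]. Let $I=\{j\mid g_j(\bar x)=0\}$ and $J=\{j\mid g_j(\bar x)<0\}$, and let $B$ be the matrix with rows $\nabla g_j(\bar x)$, $j\in I$. We shall assume

$$\left.\begin{array}{ll}
\text{(a)}&\bar u_j>0\text{ for }j\in I\\
\text{(b)}&\text{the rows of }B\text{ are linearly independent}\\
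\text{(c)}&f\text{ and }g\text{ are twice differentiable at }\bar x,\text{ and }A=\nabla_{11}L_0(\bar x,\bar u)\\
&\text{satisfies }vAv>0\text{ whenever }Bv=0,\ v\ne0.
\end{array}\right\} \tag{3}$$

Let $\theta$ and $\phi$ be strictly increasing differentiable functions on $R$ that vanish at $0$, with $\phi$ onto $R$. Put $\bar y_j=\phi^{-1}(\bar u_j)$ and $\phi(t)_+=\max\{\phi(t),0\}$. For $\alpha>0$ define $F=(F_1,F_2)$ by

$$\begin{aligned}
F_1(x,y,\alpha)&=\nabla f(x)^T+\sum_{j=1}^m\phi(\alpha g_j(x)+y_j)_+\nabla g_j(x)^T\\
F_2(x,y,\alpha)_j&=\theta(|\alpha g_j(x)+y_j|)-\theta(-\alpha g_j(x))-\theta(y_j),\quad j=1,\dots,m.
\end{aligned}\tag{4}$$

The function $\theta$ is tied to $\alpha$ by requiring either

$$\alpha(\theta'(t)+\theta'(0))=1\quad\text{for all }t>0 \tag{5}$$

or

$$\alpha(\theta'(t)+\theta'(0))=1\ \text{ for all }t\ge\frac1\alpha,\quad\text{and}\quad \alpha\ge\max\{\bar y_{j\in I}^{-1},\ (-g_{j\in J}(\bar x))^{-1/2}\}. \tag{6}$$

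Observe that $F_1^T$ is the gradient in $x$ of

$$P(x,y,\alpha)=f(x)+\frac1\alpha\sum_{j=1}^m\int_0^{\alpha g_j(x)+y_j}\phi(t)_+\,dt. \tag{7}$$

### 1 ALGORITHM

Step 1: Find $x^{i+1}$ with $F_1(x^{i+1},y^i,\alpha)=0$.

Step 2: Set $y^{i+1}=y^i+\alpha F_2(x^{i+1},y^i,\alpha)$.

The second algorithm applies when $F=\nabla L^T$ for some function $L(x,y,\alpha)$. In that case $L-P$ does not depend on $x$.

### 2 ALGORITHM

Step 1: Find a local minimizer $x^{i+1}$ of $L(\cdot,y^i,\alpha)$.

Step 2: Set $y^{i+1}=y^i+\alpha\nabla_2L(x^{i+1},y^i,\alpha)^T$.

The word "local" is discussed in Remark (c). The following assumption, which is Assumption 7 of [11], serves only to single out $x^{i+1}$. It is printed there with $F$, but is used there, as here, for the equation $F_1=0$ of Step 1.

### 3 ASSUMPTION

For each $y$ in some open neighborhood of $\bar y$, exactly one $x$ satisfies $F_1(x,y,\alpha)=0$.

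We can now state and prove the result.

### 4 THEOREM

(Parametric superlinear convergence) Let (2) and (3) hold and let $\delta>0$. There is a constant $c>0$, depending only on $A$, $B$ and $\delta$, with the following property. Let $\alpha>c$, let (5) or (6) hold, and let $\phi'(\bar y_j)\ge\delta$ for $j\in I$. Then for all sufficiently small $r\in(0,1]$, the balls

$$X=\{x\mid\|x-\bar x\|\le r\},\qquad N=\{y\mid\|y-\bar y\|<r\}$$

satisfy the following.

(a) For each $y\in N$, the function $P(\cdot,y,\alpha)$ has a local minimizer $x$ in the interior of $X$, and hence $F_1(x,y,\alpha)=0$.

(b) If $x\in X$, $y\in N$ and $F_1(x,y,\alpha)=0$, then $y^+=y+\alpha F_2(x,y,\alpha)$ satisfies

$$\|x-\bar x\|+\|y^+-\bar y\|\le\frac c\alpha\|y-\bar y\|. \tag{8}$$

(c) From any $y^0\in N$, Algorithms 1 and 2 can be continued indefinitely with $x^{i+1}\in X$. All iterates so generated converge to $(\bar x,\bar y)$, and

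$$\|x^i-\bar x,\ y^i-\bar y\|\le\Big(\frac c\alpha\Big)^i\quad\text{for } i\ge1. \tag{9}$$

Under Assumption 3 the algorithms have no other iterates.

**Proof**

*Constants.* By (3b) there is a matrix $R$ such that $BR$ is the identity. (If $I$ is empty, all terms containing $B$ or $R$ are zero.) The open sets $\{v\mid vAv+k\|Bv\|^2>0\}$, $k=1,2,\dots$, increase with $k$, and by (3c) they cover the unit sphere. By compactness one of them contains the sphere, so for some $k$ and some $\mu>0$

$$vAv+k\|Bv\|^2\ge\mu\|v\|^2\quad\text{for all }v\in R^n. \tag{10}$$

Set

$$c_1=\frac2\mu\big(1+(\mu+\|A\|)\|R\|\big),\qquad c_2=2+\frac{\|R\|}{\delta}\big(2+c_1\|A\|\big),\qquad c=\max\Big\{c_1+c_2,\ \frac k\delta\Big\}$$

and fix $\alpha>c$. In particular $\alpha\delta>k$, $\alpha>2/\mu$ and $\alpha>\|R\|$.

*Linearization.* Write $\xi=x-\bar x$, $\eta=y-\bar y$ and $\omega=\eta_I+\alpha B\xi$. Let $D$ be the diagonal matrix with entries $\phi'(\bar y_j)$, $j\in I$. By (2) and (3a), near $(\bar x,\bar y)$ the number $\alpha g_j(x)+y_j$ is positive for $j\in I$ and negative for $j\in J$. Hence $F$ vanishes at $(\bar x,\bar y)$ and is differentiable there.

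Let $t_j=|\alpha g_j(\bar x)+\bar y_j|$, which is $\bar y_j$ for $j\in I$ and $-\alpha g_j(\bar x)$ for $j\in J$. Either of (5) and (6) gives $\theta'(t_j)+\theta'(0)=1/\alpha$. So the linear part of the $j$th component of $F_2$ is

$$\begin{aligned}
(\theta'(t_j)+\theta'(0))\,\alpha\nabla g_j(\bar x)\xi&=\nabla g_j(\bar x)\xi&&\text{for }j\in I\\
-(\theta'(t_j)+\theta'(0))\,\eta_j&=-\eta_j/\alpha&&\text{for }j\in J.
\end{aligned}$$

Listing the components in $I$ first, we therefore have

$$F_1(x,y,\alpha)=A\xi+B^TD\omega+e_1 \tag{11}$$

$$y+\alpha F_2(x,y,\alpha)-\bar y=(\omega,0)+e_2 \tag{12}$$

where $e_1$ and $e_2$ are $o(\|\xi\|+\|\eta\|)$. Since $\alpha$ is fixed, for all small $r$

$$\|e_1\|,\ \|e_2\|\le\frac{\|\xi\|+\|\eta\|}{\alpha}\quad\text{on }X\times N. \tag{13}$$

*The shifted point.* Given $y\in N$, put $s=-R\eta_I/\alpha$ and $\hat x=\bar x+s$. Then $\|s\|\le\|R\|\|\eta\|/\alpha<r$, so $\hat x\in X$. For $x\in X$ put $v=x-\hat x$. Then $\xi=v+s$ and $\omega=\alpha Bv$. By (11), (10) and $\alpha\delta>k$,

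$$\begin{aligned}
vF_1(x,y,\alpha)&=vAv+\alpha(Bv)D(Bv)+v(As+e_1)\\
&\ge\|v\|\big(\mu\|v\|-\|A\|\|s\|-\|e_1\|\big).
\end{aligned} \tag{14}$$

If the left side is nonpositive, then $\mu\|v\|\le\|A\|\|s\|+\|e_1\|$, and (13) gives

$$\mu\|\xi\|\le\mu\|v\|+\mu\|s\|\le(\mu+\|A\|)\|R\|\frac{\|\eta\|}\alpha+\frac{\|\xi\|+\|\eta\|}{\alpha}.$$

Since $1/\alpha<\mu/2$, we have shown that for $x\in X$

$$(x-\hat x)F_1(x,y,\alpha)\le0\quad\Longrightarrow\quad\|\xi\|\le\frac{c_1}{\alpha}\|\eta\|. \tag{15}$$

All three assertions follow from this implication.

(a) Let $x$ minimize $P(\cdot,y,\alpha)$ over the compact convex set $X$. The derivative of $P$ at $x$ in the direction $\hat x-x$ is nonnegative, so (15) applies and $\|\xi\|\le\|\eta\|<r$. Thus $x$ is interior to $X$. It is therefore an unconstrained local minimizer, and $F_1(x,y,\alpha)=0$.

(b) Again (15) applies. In particular $\|\xi\|\le\|\eta\|$, so that $\|e_1\|,\|e_2\|\le2\|\eta\|/\alpha$. Multiplying (11) by $R^T$ gives $D\omega=-R^T(A\xi+e_1)$. Hence by (12)

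$$\|y^+-\bar y\|\le\frac{\|R\|}{\delta}\big(\|A\|\|\xi\|+\|e_1\|\big)+\|e_2\|\le\frac{c_2}{\alpha}\|\eta\|.$$

Adding the bound in (15) gives (8).

(c) If $y^i\in N$, part (a) supplies a point $x^{i+1}\in X$ for Step 1 of either algorithm. Every such point solves $F_1=0$, so (8) holds for it and $y^{i+1}\in N$. Since $\|y^0-\bar y\|<1$, induction gives (9). Under Assumption 3, take $r$ so small that $N$ lies in the neighborhood specified there. The point supplied by (a) is then the only possible outcome of Step 1. $\square$

### REMARKS

(a) Theorem 4 contains Theorem 8 of [11]. There $\phi'(t)>0$ for $t>0$, so we may take $\delta=\min_{j\in I}\phi'(\bar y_j)$, or any $\delta>0$ if $I$ is empty. Part (a) provides the point $x^0$ with $F_1(x^0,y^0,\alpha)=0$, and (9) is the rate asserted there, valid from the first iteration. The continuity of $\theta'$, of $\phi'$ and of the second derivatives of $f$ and $g$, assumed in [11], has not been used.

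(b) Because $c$ depends on $\phi$ only through $\delta$, the function $\phi$ may vary with $\alpha$. Both choices made in [11] are covered with $\delta=1$. The first is $\phi(t)=2\alpha\theta(t)=t$, which gives Rockafellar's Lagrangian and satisfies (5). In the second, $\phi=\alpha\theta$ is the odd function equal to $\alpha t^2/2$ for $0\le t\le1/\alpha$ and to $t-1/(2\alpha)$ for $t\ge1/\alpha$. For large $\alpha$ and $j\in I$ we have $\bar y_j=\bar u_j+1/(2\alpha)\ge1/\alpha$, so $\phi'(\bar y_j)=1$, and (6) holds.

Some lower bound on $\phi'(\bar y_j)$ is necessary. Take $f(x)=x^2/2-x$, $g(x)=x$, $\theta(t)=t/(2\alpha)$ and $\phi(t)=\delta t$. Near $\bar y=1/\delta$ one finds $y^+-\bar y=(y-\bar y)/(1+\alpha\delta)$. For fixed $\delta$ the factor is exactly of order $1/\alpha$, while for $\delta=1/\alpha$ it is $1/2$ for every $\alpha$.

(c) Step 1 of Algorithm 2 is written in [11] as $\min_xL(x,y^i,\alpha)$. Under Assumption 3, a global minimizer, if there is one, is the point supplied by part (a), so Theorem 4 covers it. The hypotheses of [11] do not, however, ensure that there is one. Take Rockafellar's Lagrangian with

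$$f(x)=x_1^2+(1+x_1)^3x_2^2-x_3,\qquad g(x)=x_3.$$

Conditions (2) and (3) hold at $\bar x=0$, $\bar u=1$. For every $y$ the only zero of $F_1$ is $(0,0,(1-y)/\alpha)$. Yet $L$ is unbounded below on the plane $x_1=-2$. For this reason the existence of the iterates must refer to local minimization.

(d) As in [11], the radius $r$ may depend on $\alpha$. For the quadratic penalty, [2] obtains a neighborhood of $\bar y$ that does not shrink as $\alpha$ grows, and [6,8] dispense with (3a) and (3b). We make no claim to those extensions.
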